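# Towards a Simpler Analysis of xOrder: One Swap Bounds the Ranking Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipartite ranking places positive instances above negative ones, and a fair ranking should do so equally well across protected groups. The xOrder algorithm of Cui, Pan, Zhang and Wang merges the rankings of two groups by dynamic programming. Their main theorem says that it maximizes AUC when the fairness weight is zero, and that its xAUC and PRF disparities are small when the weight tends to infinity. We give a simpler proof. Both disparity bounds follow from one short induction on a unit square of the dynamic programming table, without an auxiliary algorithm. The proof also gives more: the disparity is at most half the largest effect of one adjacent swap. When the four group–label classes have sizes of order $n$, this improves the guarantee from $O(1/n)$ to $O(1/n^2)$.

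## 1 Introduction

Risk scores are used to prioritize people in medicine, lending and criminal justice, so it matters whether their errors fall evenly on different groups. The xAUC metric [6] and pairwise ranking fairness (PRF) [2] measure this by counting correctly ordered pairs.

Cui et al. [3] proposed xOrder to trade these disparities against AUC. It keeps the order inside each group and chooses how the groups interleave. Their Theorem 1 treats the two ends of the trade-off. The utility end is a standard longest-path computation. The fairness end is harder because the objective contains an absolute value: the better of two prefixes can become the worse one when both are extended in the same way.

In this paper we handle that difficulty locally. At each cell, xOrder chooses between two signed disparities. We show that they cannot lie far from zero on opposite sides, because their difference would then be bounded by the effect of a single swap. The theorem follows by reading along the last row and column of the table. Appendices A and B contain the whole proof and use no outside result.

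## 2 Related Works

Kallus and Zhou [6] introduced xAUC, and Beutel et al. [2] introduced PRF. The algorithm, its lattice path description, and the separation of within-group from cross-group pairs are taken from Cui et al. [3]. Our argument for zero fairness weight is, like theirs, Bellman's principle of optimality [1].

The closest earlier proof of the disparity bounds is in [3, Appendix D.2]. It defines a greedy forward search, bounds its disparity by one induction, and compares it with xOrder by a second induction. The PRF case is left to analogy. We need neither the greedy search nor the comparison, and we treat both metrics together. Avoiding the comparison also closes a gap in that proof (Section 5).

The journal version [4] extends xOrder to further metrics and to several groups, and states two-group bounds that are again of order $1/n$. We could not consult its supplementary proofs, and we know of no other proof of the theorem. Tracking a pairwise statistic through adjacent swaps is a classical device. Ferrara et al. [5] recently used it in fair ranking, for a different objective and algorithm.

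## 3 Notations and Problem Settings

Groups $a$ and $b$ are given as ranked lists $a_1,\dots,a_{n^a}$ and $b_1,\dots,b_{n^b}$. Group $g$ has $n_1^g\ge1$ positives and $n_0^g\ge1$ negatives. The totals are $n_1$ and $n_0$, and $k=n_0n_1$.

**Definition 1 (Cross-group ordering).** A *path* to the cell $(i,j)$ is an interleaving of $a_1,\dots,a_i$ with $b_1,\dots,b_j$ that preserves both orders. A *cross-group ordering* is a path to $(n^a,n^b)$. We write $Px$ for the path $P$ with $x$ appended. This is an *$a$-step* or a *$b$-step* according to the group of $x$.

For a path $P$, let $X_a(P)$ count the pairs formed by a positive of $a$ in $P$ and a negative of $b$ that comes later. Instances not yet placed count as later. Define $X_b(P)$ symmetrically. Let $I_g$ be the fixed number of pairs inside group $g$ in which a positive precedes a negative.

**Definition 2 (Utility and disparity).** A cross-group ordering has $\mathrm{AUC}=(X_a+X_b+I_a+I_b)/k$. The *signed disparity* of a path is
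$$D(P)=w_aX_a(P)-w_bX_b(P)+c,$$
with the following constants.

| Metric | $w_a$ | $w_b$ | $c$ |
|---|---|---|---|
| xAUC | $1/(n_1^an_0^b)$ | $1/(n_1^bn_0^a)$ | $0$ |
| PRF | $1/(n_1^an_0)$ | $1/(n_1^bn_0)$ | $w_aI_a-w_bI_b$ |

For a cross-group ordering, $|D|$ is $\Delta\mathrm{xAUC}$ or $\Delta\mathrm{PRF}$, respectively.

**Problem setting.** Given $\lambda\ge0$, the objective over cross-group orderings is $\mathrm{AUC}-\lambda|D|$. Throughout, we put
$$\varepsilon=\tfrac12\max(w_a,w_b).$$
The disparity bounds use three elementary facts, checked in Appendix A.

**Proposition 1.** *For both metrics:*

- **(P1) Steps.** *The change of $D$ in a step depends only on the two cells it joins. It is nonnegative for $a$-steps and nonpositive for $b$-steps.*
- **(P2) Swaps.** *Every path $P$ to $(i-1,j-1)$ satisfies $0\le D(Pa_ib_j)-D(Pb_ja_i)\le2\varepsilon$.*
- **(P3) Borders.** *Once a group is exhausted, $D$ no longer changes. The path to $(0,n^b)$ has $D\le0$, and the path to $(n^a,0)$ has $D\ge0$.*

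## 4 Algorithm

xOrder scores a path by
$$\widehat G(P)=X_a(P)+X_b(P)-\lambda k\,|D(P)|.$$
For xAUC this is Eq. (9) of [3]. The plus sign printed before the penalty there is a misprint, corrected in [4]. For PRF, [3] writes out only the objective for complete orderings and treats the within-group terms as constants (its Appendices A.2 and C.3). Our constant $c$ does the same.

**Algorithm 1 (xOrder [3]).**

1. At each cell with $i=0$ or $j=0$, store the unique path $P_{i,j}$ to that cell.
2. Visit the other cells in lexicographic order. At $(i,j)$, store as $P_{i,j}$ whichever of $P_{i-1,j}\,a_i$ and $P_{i,j-1}\,b_j$ has the larger $\widehat G$.
3. Return $P_{n^a,n^b}$.

Our analysis allows ties to be broken arbitrarily.

**Theorem 1.** *For $\lambda=0$, xOrder maximizes AUC over all cross-group orderings. For all sufficiently large $\lambda$, its output has $|D|\le\varepsilon$. Thus, when run with the corresponding metric, it achieves*
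$$\Delta\mathrm{xAUC}\le\frac12\max\left(\frac1{n_1^an_0^b},\frac1{n_1^bn_0^a}\right)\le\max\left(\frac1{n_1^a},\frac1{n_1^b}\right),$$
$$\Delta\mathrm{PRF}\le\frac1{2n_0}\max\left(\frac1{n_1^a},\frac1{n_1^b}\right)\le\max\left(\frac{n_0^b}{n_0n_1^a},\frac{n_0^a}{n_0n_1^b}\right).$$

The optimality statement and the rightmost bounds make up Theorem 1 of [3]. Appendix B gives the proof.

## 5 Discussion

Nothing in this section is needed for the proof of Theorem 1.

**Sharpness.** No algorithm can improve the factor $1/2$ in the xAUC bound. Give the groups the label sequences $1^t\,0\,1^t$ and $1^t\,0\,1^{t+1}$, so that $\varepsilon=1/(4t)$ and
$$D=\frac1{4t+2}+\frac{X_a-t}{2t}+\frac{t-X_b}{2t+1}.$$
Depending on which negative comes first, either $X_a\ge t\ge X_b$ or $X_a\le t\le X_b$. So the last two terms never have opposite signs, and their sum is zero or at least $1/(2t+1)$ in magnitude. Hence every ordering has $|D|\ge1/(4t+2)$, which is asymptotic to $\varepsilon$.

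**The comparison with greedy search.** The second induction in [3, Appendix D.2] asserts that xOrder is at least as good as greedy search at every cell the latter visits. This can fail. Greedy search takes the step giving the smaller $|D|$ and prefers $a$ in a tie. On the labels $a=(1,1,0)$ and $b=(1,0,1,1,1,0)$, with the xAUC metric, it begins $b_1a_1b_2b_3$ and reaches $(1,3)$ with $D=0$. For large $\lambda$, xOrder stores the values $\tfrac12,\tfrac14,0,-\tfrac14$ at $(1,0),\dots,(1,3)$, so it is worse at $(1,3)$.

**Another convention for PRF.** An implementation could count within-group pairs as their positives are placed, instead of including them in $c$ from the start. Appendix C shows that the PRF bound of [3] also holds for that variant.

## 6 Conclusion

The disparity guarantees of xOrder follow from comparing the two ways around a unit square. This argument covers xAUC and PRF together and reduces the bound to half a swap. Like the original theorem, it concerns the training sample and the two ends of the trade-off.

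## References

[1] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[2] A. Beutel et al. Fairness in recommendation ranking through pairwise comparisons. *KDD*, 2019.

[3] S. Cui, W. Pan, C. Zhang and F. Wang. Towards model-agnostic post-hoc adjustment for balancing ranking fairness and algorithm utility. *KDD*, 2021. arXiv:2006.08267.

[4] S. Cui, W. Pan, C. Zhang and F. Wang. Bipartite ranking fairness through a model agnostic ordering adjustment. arXiv:2307.14668, 2023.

[5] A. Ferrara, F. Vitale, A. Miyauchi and F. Bonchi. Fair Bubble Sort: provably optimal fair ranking with continuous sensitive attributes. arXiv:2611.22352, 2026.

[6] N. Kallus and A. Zhou. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. *NeurIPS*, 2019.

## A Proof of Proposition 1

**(P1)** Appending a positive of group $g$ increases $X_g$ by the number of unplaced negatives of the other group. The cell determines this number. Appending a negative changes neither count.

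**(P2)** The swap affects only the pair $\{a_i,b_j\}$. The difference is $w_a$ if their labels are $(1,0)$, is $w_b$ if they are $(0,1)$, and is zero otherwise.

**(P3)** An exhausted group has no unplaced negatives, which gives the first claim. At $(0,n^b)$ we have $X_a=0$ and $X_b=n_1^bn_0^a$. So $D=-1$ for xAUC. For PRF, $D\le w_aI_a-n_0^a/n_0\le0$, since $I_a\le n_1^an_0^a$. The cell $(n^a,0)$ is symmetric. ∎

## B Proof of Theorem 1

### B.1 Global optimality for $\lambda=0$

By Appendix A, the change of $\widehat G=X_a+X_b$ in a step depends only on the two cells it joins. We show by induction on $i+j$ that $P_{i,j}$ maximizes $\widehat G$ among paths to $(i,j)$. Take any such path and replace everything before its last step by the stored path to the same cell. This does not lower $\widehat G$, and it produces a candidate considered by the algorithm. At the final cell, $\widehat G$ and $k\cdot\mathrm{AUC}$ differ by a constant. ∎

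### B.2 Disparity bounds for large $\lambda$

There are finitely many paths, so for all sufficiently large $\lambda$, a strictly smaller $|D|$ gives a strictly larger $\widehat G$. The algorithm then always keeps a candidate of least $|D|$. Denote the stored value and the two candidate values by
$$h_{i,j}=D(P_{i,j}),\qquad A_{i,j}=D(P_{i-1,j}\,a_i),\qquad B_{i,j}=D(P_{i,j-1}\,b_j).$$

**Lemma 1.** *We have $h_{i,j}\le\max(\varepsilon,A_{i,j})$ for $i\ge1$, and $h_{i,j}\ge\min(-\varepsilon,B_{i,j})$ for $j\ge1$.*

*Proof.* Use induction on $i+j$. On the axes, $h$ equals the only candidate. Let $i,j\ge1$, and write $A=A_{i,j}$ and $B=B_{i,j}$.

If the first inequality fails, then $B$ was kept and $B>\max(\varepsilon,A)$. Since $|A|\ge B>A$, we get $A\le-B$. A failure of the second inequality is symmetric. In either case,
$$A<-\varepsilon\qquad\text{and}\qquad B>\varepsilon .$$
By (P1), $h_{i-1,j}\le A<-\varepsilon$ and $h_{i,j-1}\ge B>\varepsilon$. With $P=P_{i-1,j-1}$, the induction hypothesis at these two cells therefore gives
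$$h_{i-1,j}\ge D(Pb_j),\qquad h_{i,j-1}\le D(Pa_i).$$
Adding the step into $(i,j)$ to each inequality, by (P1), yields $A\ge D(Pb_ja_i)$ and $B\le D(Pa_ib_j)$. Then (P2) gives $B-A\le2\varepsilon$, a contradiction. ∎

By (P3), $A_{i,n^b}=h_{i-1,n^b}$ for $i\ge1$, and $h_{0,n^b}\le0$. Applying Lemma 1 along the border $j=n^b$ gives
$$h_{n^a,n^b}\le\max(\varepsilon,h_{n^a-1,n^b})\le\dots\le\max(\varepsilon,h_{0,n^b})=\varepsilon .$$
In the same way, the border $i=n^a$ gives $h_{n^a,n^b}\ge\min(-\varepsilon,h_{n^a,0})=-\varepsilon$. This proves Theorem 1. ∎

*Remark.* PRF remains defined when one group, say $a$, has no negatives. The value $w_b$ then never occurs in (P2). The same proof works with $\varepsilon=w_a/2$ and again implies the bound of [3].

## C Additional Result: A Variant for PRF

This appendix treats only the variant mentioned in Section 5. There $D$ starts at $0$. When $r$ negatives of either group remain unplaced, a positive of $a$ adds $w_ar$, a positive of $b$ subtracts $w_br$, and a negative changes nothing. The final $|D|$ is still $\Delta\mathrm{PRF}$.

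**Proposition 2.** *For all sufficiently large $\lambda$, this variant achieves $\Delta\mathrm{PRF}\le\delta$, where $\delta=\max(w_an_0^b,\,w_bn_0^a)$ is the bound of [3].*

*Proof.* (P1) and (P2) still hold, and hence so does Lemma 1. Also $A_{i,j}\le h_{i,j}\le B_{i,j}$ wherever these values are defined. This is clear on the axes. Elsewhere, with $P=P_{i-1,j-1}$, induction and (P2) give
$$A_{i,j}\le D(Pb_ja_i)\le D(Pa_ib_j)\le B_{i,j}.$$
Since $h_{0,j}\le0$, Lemma 1 now shows that $h_{i,j}>\varepsilon$ implies $i\ge1$ and $h_{i,j}=A_{i,j}$.

Trace back from the final cell, using the $a$-step when $h=A$ and the $b$-step otherwise. Along the resulting ordering, $D=h$ at every cell, and $D\le\varepsilon$ after every $b$-step.

Let $z$ be the cell reached by the last $b$-step, and let $s$ negatives remain there, all in $a$. If $s=0$, the final $D$ is at most $\varepsilon$. Suppose $s\ge1$. Let $T$ be $w_a$ times the number of placed positives of $a$, minus $w_b$ times the number of placed positives of $b$. Up to $z$, consider
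$$\Phi=\frac{D-\varepsilon}{r}-T .$$
It starts negative and is unchanged when a positive is placed. Placing a negative when $r$ remain changes it by $(D-\varepsilon)/(r(r-1))$.

For a negative of $b$, this change is nonpositive. For a negative of $a$, the value $D$ cannot fall before the next $b$-step, which lowers it by at most $w_b(r-1)$ and leaves it at most $\varepsilon$. So the change is at most $w_b/r$. Since $r$ is at least the number of unplaced negatives of $a$,
$$\Phi_z\le w_b\sum_{\ell=s+1}^{n_0^a}\frac1\ell\le w_b\ln\frac{n_0^a}{s}.$$

After $z$ only $a$-steps remain. They raise $T$ to $0$, so they raise $D$ by at most $-sT_z$. The final $D$ is therefore at most
$$D_z-sT_z=\varepsilon+s\Phi_z\le\varepsilon+\frac{w_bn_0^a}{e}\le\left(\frac12+\frac1e\right)\delta<\delta .$$
Exchanging the groups gives the lower bound $-\delta$. ∎
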